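# Estimation of a maximum of quantiles: channel capacity and nearly minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outcome of a simulation is $m(V,X)$, where the distribution of $V$ depends in a known way on an uncertain parameter $p$, $X$ is a further random input, and $m$ is a measurable function which is costly to evaluate. The largest (with respect to $p$) $\alpha$-quantile of the outcome is to be estimated from $n$ sequentially chosen evaluations of $m$. No smoothness of $m$ is assumed, only a lower bound on the density of the outcome near its quantiles. Suppose that $V$ is normal with identity covariance and that its mean ranges over a box with bounded side lengths. We determine the minimax error up to a power of $\log n$, uniformly in the dimension and in the shape of the box. The rate is an explicit expression in the Rényi capacities of the sides, and it is attained by a design fixed in advance. For many independent inputs from a regular parametric family, consistent estimation becomes possible when the logarithm of $n$, divided by the number of inputs, passes the Shannon capacity of the family. The lower bounds assume that $X$ is uniformly distributed and that the density condition is not too strong.

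*AMS classification:* Primary 62G05; secondary 62C20, 65C05.

*Key words and phrases:* Channel capacity, importance sampling, maximal quantile, minimax rate of convergence, sequential design.

## 1 Introduction

Let a technical system be simulated by
$$Y=m(V,X).$$
Here $V$ is an $\mathbb R^l$-valued random variable whose distribution $P_p$ belongs to a known family $\{P_p:p\in\mathcal P\}$, $X$ is independent of $V$ and has a known distribution, and $m$ is real-valued and measurable. Write $G_p$ for the cumulative distribution function of $Y$ under $P_p$. For $\alpha\in(0,1)$ set
$$q_{p,\alpha}=\min\{y:G_p(y)\ge\alpha\},\qquad M=\sup_{p\in\mathcal P}q_{p,\alpha}.$$
Thus $M$ is the smallest bound which $Y$ respects with probability at least $\alpha$ whatever $p$ is. We ask how accurately $M$ can be estimated from $n$ evaluations of $m$.

The main case is
$$P_p=N(p,I_l),\qquad \mathcal P=\prod_{j=1}^l[-b_j,b_j],\qquad B\ge b_1\ge\dots\ge b_l>0. \tag{1}$$
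Here $V$ may be the vector of standardized dimensions and material constants of a structure. Each of them scatters around a mean for which only an interval is known, and $X$ describes the loads. If every component has its own parameters, then $l$ is large.

The estimation of a maximal quantile was introduced by Enss, Götz, Kohler, Krzyżak and Platz (2014). They assume that, for some $c_1,\delta>0$ and all $p$,
$$G_p\text{ is continuously differentiable with }G_p'>c_1\text{ on }[q_{p,\alpha}-\delta,\,q_{p,\alpha}+\delta]. \tag{2}$$
If $p\mapsto q_{p,\alpha}$ is Hölder continuous with exponent $r\le1$, their local averaging estimate achieves the rate $(\log^2n/n)^{r/(2r+l)}$. Their parameter may enter the simulation in an arbitrary way, whereas ours enters through the distribution of an input. All three of their simulated examples are, after reparametrization, of the form (1) with $b_j=1/2$.

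Their formulation leaves the evaluation points free, and so raises the question of what the best choice can achieve. A *sequential estimate* chooses each of $n$ evaluation points $(v_i,x_i)$ as a measurable function of a random seed and of the values seen so far, and then returns $\hat M$. We define the minimax error $e_n$ as the infimum of all $\epsilon\in(0,\delta)$ for which some sequential estimate satisfies
$$\mathbf P\{|\hat M-M|>\epsilon\}\le1/4\quad\text{for every }m\text{ satisfying (2)}. \tag{3}$$
If there is no such $\epsilon$, we set $e_n=\delta$. In all lower bounds we assume that
$$X\text{ is uniform on }(0,1)\quad\text{and}\quad 8c_1\delta<\bar\alpha:=\min\{\alpha,1-\alpha\}. \tag{4}$$

Under (4) we determine $e_n$ for every box (1), up to a power of $\log n$ and constants which depend only on $B$, $c_1$ and $\delta$. Two effects govern the answer. The first appears when $p\mapsto P_p$ is read as a communication channel. A code for this channel gives many disjoint regions in which $m$ may hide large values, and all of them must be searched. The second is that, within one region, about $d$ evaluations are needed to assess the worst combination of $d$ intervals, even short ones. We show that these two costs multiply. A reweighting estimate with a design fixed in advance attains the resulting bound.

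The main trick in the lower bound is to place a decoy in every decoding region of a random code. A decoy depends strongly on a few inputs. In one region it is replaced by a function which depends weakly on many inputs. This function has a much larger worst case, but it looks the same to any sequential estimate. A duality argument shows that no parameter value profits much from all the decoys together.

Reweighting one sample for a family of input distributions is an established method, see, e.g., Troffaes (2018) and Zhang and Shields (2018). Beh and Morio (2026) optimize the sampling density for several given expectations. Heimrich, Kohler and Kristl (2020) use importance sampling for time-dependent quantiles under smoothness assumptions. The upper bound closest to ours is due to Lattimore, Lattimore and Reid (2016). For finitely many distributions they bound the error of truncated importance sampling by the largest second moment of the weights, which corresponds to the case $\lambda=2$ below. Chatterjee and Diaconis (2018) show that importance sampling for a single target needs a sample size of about the exponential of a Kullback–Leibler divergence.

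In information theory, capacity governs the approximation of output distributions (Han and Verdú (1993)), and the exponent in (11) below has the form of the soft covering exponent of Yagli and Cuff (2019). We use the classical methods of random coding and exponential tilting from that field. We also use priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The maximum of a noisy linear function over a cube is studied in the preprint [14]. Mohapatra et al. (2020) observe that their estimate of the $\ell_1$ norm of the gradient of a Gaussian smoothed classifier needs a sample size linear in the dimension. To our knowledge, the minimax rate of $e_n$ has not been determined before.

We use the following notation. The standard normal density and distribution function are $\varphi$ and $\Phi$, $\|\cdot\|$ is the Euclidean norm, and $I_D$ is the indicator of $D$. We write $\mu h=\int h\,d\mu$ and $T_\tau z=\max\{-\tau,\min\{z,\tau\}\}$. The letters $c$ and $C$ denote positive constants which depend at most on $B$ and may change from line to line, and $\asymp$ means equality up to such constants. Throughout, $n\ge4$.

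Section 2 defines the estimates. Section 3 states the results, Section 4 evaluates them for several boxes, and Section 5 contains the proofs.

## 2 Definition of the estimates

For a finite signed measure $\mu$, a probability measure $Q$ on $\mathbb R^l$ and $t>0$, set
$$\|\mu\|_{Q,t}=\sup\{|\mu|h:\ 0\le h\le1,\ t\,Qh^2\le1\},\qquad \rho^*(t)=\inf_Q\sup_{p\in\mathcal P}\|P_p\|_{Q,t}.$$
Rescaling $h$ shows that
$$|\mu|h\le\|\mu\|_{Q,t}\cdot\max\{1,(t\,Qh^2)^{1/2}\}\qquad(0\le h\le1). \tag{5}$$
In particular $\rho^*(t)\ge\min\{1,t^{-1/2}\}$, and $\rho^*(t/H)\le\sqrt H\rho^*(t)$ for $H\ge1$.

Our building block is an estimate of $G_\mu(y)=\int\mathbf P\{m(v,X)\le y\}\,\mu(dv)$ with parameters $(Q,N,H)$. Let $w$ be the density of the part of $\mu$ which is absolutely continuous with respect to $Q$. Put $t=N/H$ and $\tau=2t\|\mu\|_{Q,t}$. Draw $V_1,\dots,V_N$ from $Q$ and copies $X_1,\dots,X_N$ of $X$, all independently, and set
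$$\hat G_\mu(y)=\frac1N\sum_{i=1}^NT_\tau w(V_i)\cdot I_{\{m(V_i,X_i)\le y\}}.$$
The same evaluations serve for every $\mu$.

**General families.** Let $\mathcal N\subset\mathcal P$ be a finite set such that every $P_p$ is within total variation distance $1/n$ of some $P_{p'}$ with $p'\in\mathcal N$. Put $H=\log(20n^2|\mathcal N|)$, and choose $Q$ which attains $\rho^*(n/H)$ up to a factor two. We estimate $G_p$ by $\hat G_p=\hat G_{P_{p'}}$, with parameters $(Q,n,H)$.

**Boxes.** In the model (1) we use an explicit design. For $1<\lambda\le2$ let
$$S_\lambda(b)=\max_\pi\int_{\mathbb R}\Big(\int\varphi(z-p)^\lambda\,\pi(dp)\Big)^{1/\lambda}dz, \tag{6}$$
where $\pi$ ranges over the distributions on $[-b,b]$. The number
$$C_\lambda(b)=\frac{\lambda}{\lambda-1}\log S_\lambda(b)$$
is the Rényi capacity of order $\lambda$ of the Gaussian channel with amplitude constraint $b$. For the maximizing $\pi$, the outer integrand in (6) divided by $S_\lambda(b)$ is a probability density. Let $Q_\lambda$ be the product of these distributions for $b=b_1,\dots,b_l$, and define
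$$S_\lambda=\prod_{j=1}^lS_\lambda(b_j),\qquad \rho(t)=\inf_{1<\lambda\le2}S_\lambda\cdot t^{1/\lambda-1}. \tag{7}$$

Let $s=\lceil\log_2n\rceil$. For $i=0,\dots,s$ obtain $p^{[i]}$ from $p$ by rounding the coordinates with index $j<2^i$ towards zero to multiples of $n^{-2}$ and setting the others to zero. Put $\mu_{p,0}=P_0$ and $\mu_{p,i}=P_{p^{[i]}}-P_{p^{[i-1]}}$ for $i\ge1$. Set
$$N=\lfloor n/(s+1)\rfloor,\qquad H_i=2^i\log(2Bn^2+1)+\log(20n^2).$$
Choose $\lambda_i$ which attains $\rho(N/H_i)$ up to a factor two. Our estimate is
$$\hat G_p=\sum_{i=0}^s\hat G_{\mu_{p,i}},$$
where the $i$-th term has parameters $(Q_{\lambda_i},N,H_i)$.

In both cases we estimate the maximal quantile by
$$\hat M_n=\max_{p\in\mathcal P}\ \inf\{y:\hat G_p(y)\ge\alpha\}.$$
At most $n$ evaluations are used, and all points are drawn before any value of $m$ is seen.

## 3 Main results

The first result holds for arbitrary families. It determines $e_n$ up to the square root of the entropy $H$.

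**Theorem 1** *Let $\{P_p:p\in\mathcal P\}$ be a family of distributions on $\mathbb R^l$.*

*a) Let $\mathcal N$, $H$ and $\hat G_p$ be as defined in Section 2 for general families. For every measurable $m$, with probability at least $1-1/n$,*
$$\sup_{p,y}|\hat G_p(y)-G_p(y)|\le19\,\rho^*(n/H).$$
*Consequently $e_n\le19\sqrt H\,\rho^*(n)/c_1$.*

*b) If (4) holds, then $e_n\ge\delta\,\rho^*(n)/2$.*

For independent inputs this gives a sharp threshold. The Shannon capacity $C_{\rm Sh}$ of a family $\{F_\vartheta:\vartheta\in\Theta\}$ is the supremum, over finitely supported distributions of $\vartheta$, of the mutual information between $\vartheta$ and a draw from $F_\vartheta$.

**Corollary 1** *Let $\Theta$ be a compact subset of a Euclidean space, and let $F_\vartheta$ $(\vartheta\in\Theta)$ be distributions on $\mathbb R$ which are Lipschitz continuous in $\vartheta$ in total variation. Assume that $\sup_\vartheta\int(dF_\vartheta/dF)^2dF<\infty$ for some dominating distribution $F$. Let $P_p=F_{p^{(1)}}\otimes\dots\otimes F_{p^{(l)}}$ for $p\in\Theta^l$, and let $n=\lceil e^{\gamma l}\rceil$ with $\gamma>0$. Then, as $l\to\infty$,*
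$$e_n\to0\quad\text{if }\gamma>C_{\rm Sh},\qquad\liminf e_n\ge\delta/2\quad\text{if }\gamma<C_{\rm Sh}\text{ and (4) holds}.$$

**Proof.** Let $C_{\rm Sh}<\gamma'<\gamma$. By Kemperman (1974), $C_{\rm Sh}=\inf_{F'}\sup_\vartheta\mathrm{KL}(F_\vartheta\|F')$. Mixing a nearly optimal $F'$ with a small multiple of $F$, we obtain $F'$ with $\sup_\vartheta\mathrm{KL}(F_\vartheta\|F')<\gamma'$ such that $dF_\vartheta/dF'$ and its reciprocal have bounded expectations under $F_\vartheta$. Hence $\log(dF_\vartheta/dF')$ has bounded variance. With $Q=(F')^{\otimes l}$, the Cauchy–Schwarz inequality gives
$$\|P_p\|_{Q,t}\le P_p\{dP_p/dQ>e^{\gamma'l}\}+(e^{\gamma'l}/t)^{1/2}.$$
The first term tends to zero uniformly in $p$ by Chebyshev's inequality. We can take $H=O(l^2)$, so the second tends to zero for $t=n/H$. Theorem 1 a) gives the first claim.

If $\gamma<C_{\rm Sh}$, take a finitely supported prior with mutual information greater than $\gamma$. Let $\pi$ be its $l$-fold product, $\bar P=\int P_p\,\pi(dp)$ and $D_p=\{dP_p/d\bar P\ge l\cdot n\}$. Choose versions of the densities whose $\pi$-average is one everywhere. Then $\pi\{p:v\in D_p\}\le1/(l\cdot n)$ for every $v$. By (5), every $Q$ satisfies
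$$\int P_p(D_p)\,\pi(dp)\le(1+l^{-1/2})\sup_p\|P_p\|_{Q,n}.$$
The left side tends to one by the law of large numbers. So $\rho^*(n)\to1$, and Theorem 1 b) applies. □

The gap in Theorem 1 can grow like $\sqrt l$. Our main result closes it for boxes, up to logarithms. Put $r_d=(\sum_{j\ge d}b_j^2)^{1/2}$, with $r_d=0$ for $d>l$, and
$$\psi_n=\max\Big\{\rho(n),\ \max_{1\le d\le n}\min\{1,r_d\}\cdot\rho(n/d)\Big\}.$$

**Theorem 2** *Consider the model (1), and let $\hat G_p$ be the estimate for boxes. There are constants $c,C>0$, depending only on $B$, such that the following holds for all $n\ge4$, all $l$ and all $b_1,\dots,b_l$.*

*a) For every measurable $m$, with probability at least $1-1/n$,*
$$\sup_{p,y}|\hat G_p(y)-G_p(y)|\le C(\log n)^2\,\psi_n. \tag{8}$$
*Consequently, using $\hat M_n$,*
$$e_n\le C(\log n)^2\,\psi_n/c_1. \tag{9}$$

*b) If (4) holds, then*
$$e_n\ge c\,\delta\,(\log n)^{-22}\,\psi_n. \tag{10}$$

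**Remark 1.** Bound (8) concerns all distribution functions at once and a design fixed in advance. Bound (10) concerns a single number and every sequential design. So in the worst case over $m$, neither adaptive sampling, nor common random numbers, nor restricting attention to the maximum improves the error by more than a power of $\log n$.

**Remark 2.** Even without (2), inequality (8) implies $G_p(\hat M_n)\ge\alpha-C(\log n)^2\psi_n$ for all $p$. Minimal quantiles can be estimated from the same evaluations. This yields intervals which contain $Y$ with nearly the prescribed probability under every parameter.

**Remark 3.** Only evaluations of $m$ are counted. The maximization over $p$ may take time exponential in $l$. The powers of $\log n$ have not been optimized, and the exact logarithmic factor remains open.

## 4 Application to three families of boxes

In this section we evaluate $\psi_n$ in closed form, assuming (4) throughout.

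In our first example $b_1=\dots=b_l=b$ is fixed. Then $\rho(n)\le\psi_n\le\sqrt l\,\rho(n)$. For $n=\lceil e^{\gamma l}\rceil$ with $\gamma>0$, Theorem 2 gives the exact exponent
$$\lim_{l\to\infty}\frac1l\log\frac1{e_n}=\sup_{1<\lambda\le2}\Big(1-\frac1\lambda\Big)\big(\gamma-C_\lambda(b)\big). \tag{11}$$
The Shannon capacity is at most $\frac12\log(1+b^2)$, the capacity under the corresponding power constraint. For $b=1/2$, Corollary 1 therefore shows that $1.12^l$ evaluations suffice for consistency, whereas the box has $2^l$ vertices. For fixed $l$ the rate is $n^{-1/2}$ up to logarithms. In the three examples of Enss et al. (2014) this replaces $n^{-1/3}$, $n^{-1/3}$ and $n^{-1/5}$, at the price of using the structure (1).

If $b^2\le1/2$, the maximizer in (6) is uniform on $\{-b,b\}$. Each coordinate of the design then has density proportional to $\varphi(z)\cosh(\lambda bz)^{1/\lambda}$. Indeed, by concavity it suffices to verify the first order condition (13) below for this prior. Its left side equals one at $p=\pm b$ and is proportional to
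$$e^{-\lambda p^2/2}\int e^{\lambda pz}\varphi(z)\cosh(\lambda bz)^{1/\lambda-1}dz.$$
The negative logarithm of the integrand has second derivative at most $1+(\lambda-1)\lambda b^2\le\lambda$. By the Cramér–Rao inequality, the corresponding distribution has variance at least $1/\lambda$. Hence the displayed function is log-convex in $p$, and (13) follows.

In our second example $b_j=j^{-\beta}$ with $\beta>1/2$, and $l\ge2n$. By (14) below, $\rho(t)$ is of order $t^{-1/2}$ for $t\ge1$. Hence $\psi_n$ is of order $n^{-\min\{1/2,\ \beta-1/2\}}$, with constants depending on $\beta$.

In our third example $b_j=j^{-1/2}$. Here both effects are polynomial in $l$. By (14), $S_\lambda\asymp l^{(\lambda-1)/2}$, and since $r_{\lceil l/2\rceil}\asymp1$ we have $\psi_n\asymp\rho(n/l)$. For $n=\lceil l^{1+\gamma}\rceil$ this gives
$$\psi_n\asymp\begin{cases}1,&0\le\gamma\le1/2,\\ l^{-(\sqrt\gamma-\sqrt{1/2})^2},&1/2\le\gamma\le2,\\ l/\sqrt n,&\gamma\ge2.\end{cases}$$
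Polynomial decay begins at $n=l^{3/2}$. This is the product of the code size $l^{1/2}$ and the number $l$ of intervals.

## 5 Proofs

### 5.1 Auxiliary results

We need five lemmas. The first controls the building block of Section 2.

**Lemma 1** *Let $H\ge1$ and $t=N/H$. With probability at least $1-20Ne^{-H}$,*
$$\sup_y|\hat G_\mu(y)-G_\mu(y)|\le9\|\mu\|_{Q,t}.$$

**Proof.** Write $\varrho=\|\mu\|_{Q,t}$. We may assume $\varrho>0$. Let $h=1$ on a $Q$-null set carrying the singular part of $\mu$, and $h=\min\{1,|w|/\tau\}$ elsewhere. With $x=t\,Qh^2$, inequality (5) gives
$$2\varrho x=\tau\,Qh^2\le|\mu|h\le\varrho\max\{1,\sqrt x\}.$$
Hence $x\le1/2$ and $|\mu|h\le\varrho$. The bias of $\hat G_\mu(y)$ is therefore at most $|\mu|\{h=1\}\le\varrho$.

Let $w_+$ be the positive part of $T_\tau w$. It is bounded by $2t\varrho$, and $Qw_+^2\le2t\varrho^2$. For a fixed set $D\subset\mathbb R$, Bernstein's inequality shows that the average of $w_+(V_i)I_{\{m(V_i,X_i)\in D\}}$ is within $3\varrho$ of its mean, except with probability $2e^{-H}$.

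As a function of $D$, this mean is a measure of total mass at most $2N\varrho$. Take the open and closed half-lines ending at its quantiles of mass $\varrho,2\varrho,\dots$, together with $\mathbb R$. These at most $5N$ sets and the empty set bracket every $(-\infty,y]$ within mass $\varrho$. So the deviation is at most $4\varrho$ for all $y$, except with probability $10Ne^{-H}$. The negative part is treated in the same way. □

**Lemma 2** *Let $0<b\le B$ and $1<\lambda\le2$. The maximizer $\pi_{\lambda,b}$ in (6) is unique and weakly continuous in $\lambda$. For a box (1), let $\pi_\lambda$ be the product of these maximizers, let $\varphi_p$ be the density of $P_p$, and set*
$$W(p,z)=\frac{\varphi_p(z)^\lambda}{\int\varphi_{p'}(z)^\lambda\,\pi_\lambda(dp')},\quad\text{so that}\quad\frac{dP_p}{dQ_\lambda}=S_\lambda\,W(p,\cdot)^{1/\lambda}. \tag{12}$$
*Then*
$$\int W(p,z)\,Q_\lambda(dz)\le1\qquad(p\in\mathcal P), \tag{13}$$
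*and*
$$\max\Big\{c\Big(1-\frac1\lambda\Big)b^2,\ \frac{\lambda-1}2b^2-2b^4\Big\}\le\log S_\lambda(b)\le\frac{\lambda-1}2b^2. \tag{14}$$

**Proof.** All quantities factorize, so let $l=1$ and $f_\pi=\int\varphi_p^\lambda\,\pi(dp)$. We have $f_\pi^{1/\lambda}\le\max_{|p|\le B}\varphi_p$, which is integrable. Hence $\int f_\pi^{1/\lambda}$ is jointly continuous in $(\lambda,\pi)$. It is strictly concave in $f_\pi$, and the Gaussian convolution $f_\pi$ determines $\pi$. Compactness now gives existence, uniqueness and continuity of the maximizer.

At the maximizer, the derivative in the direction of the point mass at $p$ is nonpositive. By concavity and monotone convergence, this means $\int f_\pi^{1/\lambda-1}(\varphi_p^\lambda-f_\pi)\le0$, which is (13).

Let $Z$ be standard normal. For every $\pi$, Jensen's inequality gives
$$\int f_\pi^{1/\lambda}\le\Big(\mathbf E\frac{f_\pi(Z)}{\varphi(Z)^\lambda}\Big)^{1/\lambda}\le e^{(\lambda-1)b^2/2}.$$
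For the lower bounds take $\pi$ uniform on $\{-b,b\}$. Then
$$\int f_\pi^{1/\lambda}=e^{-b^2/2}\,\mathbf E\cosh(\lambda bZ)^{1/\lambda}.$$
Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$ give the second lower bound. For the first, put $\bar\varphi=(\varphi_b+\varphi_{-b})/2$. Then $f_\pi/\bar\varphi^\lambda$ is the posterior mean of $(\varphi_p/\bar\varphi)^{\lambda-1}$. Two applications of Jensen's inequality, followed by Pinsker's inequality, yield
$$\frac{\lambda}{\lambda-1}\log\int f_\pi^{1/\lambda}\ge\mathrm{KL}(\varphi_b\|\bar\varphi)\ge2\big(\Phi(b)-\tfrac12\big)^2\ge cb^2.\qquad\square$$

The exponent conjugate to $\lambda$ is at least two. So Hölder's inequality, (12) and (13) give
$$\|\mu\|_{Q_\lambda,t}\le\Big\|\frac{d\mu}{dQ_\lambda}\Big\|_{L^\lambda(Q_\lambda)}t^{1/\lambda-1},\qquad\Big\|\frac{dP_p}{dQ_\lambda}\Big\|_{L^\lambda(Q_\lambda)}\le S_\lambda, \tag{15}$$
for every absolutely continuous $\mu$. From (7) and (14) we also get $t^{-1/2}\le\rho(t)\le1$ for $t\ge1$, and $\rho(t/H)\le\sqrt H\rho(t)$ for $H\ge1$.

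The next lemma shows that (15) is nearly attained by sets which overlap very little.

**Lemma 3** *Consider a box (1) of dimension $k$, and let $t\ge1$. There are numbers $A\in(0,t]$ and $\eta$ with $\eta\sqrt{A/t}\ge\rho(t)$, a distribution $\pi$ on the box, and jointly measurable sets $D_p\subset\mathbb R^k$ such that, for all $z,p,p'$,*
$$\pi\{p:z\in D_p\}\le1/A, \tag{16}$$
$$P_{p'}(D_p)\le\eta,\qquad\int P_{p'}(D_p)^2\,\pi(dp)\le\eta^2/A, \tag{17}$$
$$\int P_p(D_p)\,\pi(dp)\ge c\,\eta/k^2. \tag{18}$$

**Proof.** For $\lambda$ and $A$ to be chosen, put
$$\pi=\pi_\lambda,\qquad D_p=\{z:W(p,z)\ge A\},\qquad\eta=S_\lambda A^{1/\lambda-1}.$$
We will have $A=t$ or $\lambda=2$. In either case $\eta\sqrt{A/t}=S_\lambda t^{1/\lambda-1}\ge\rho(t)$.

Since $\int W(p,z)\,\pi(dp)=1$, Markov's inequality gives (16). In the same way (13) gives $Q_\lambda(D_p)\le1/A$, and (15) gives the first part of (17). For the second part let $f\ge0$ satisfy $\int f^2d\pi=1$, and set
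$$h(z)=\sqrt A\int f(p)I_{D_p}(z)\,\pi(dp).$$
By the Cauchy–Schwarz inequality and (16), $h(z)^2\le\int f(p)^2I_{D_p}(z)\,\pi(dp)$. Hence $h\le1$ and $Q_\lambda h^2\le1/A$, so $P_{p'}h\le\eta$ by (15). Taking the supremum over $f$ proves (17).

For (18) consider the probability measure $\tilde{\mathbf P}_\lambda=W\cdot(\pi_\lambda\otimes Q_\lambda)$. By (12),
$$\int P_p(D_p)\,\pi(dp)=\eta\cdot\tilde{\mathbf E}_\lambda\big[(A/W)^{1-1/\lambda}I_{\{W\ge A\}}\big]. \tag{19}$$
Under $\tilde{\mathbf P}_\lambda$, the variable $\log W$ is a sum of $k$ independent terms, one for each coordinate. The $j$-th term is at most $4B|z^{(j)}|+B^2$ in absolute value, and the density of $z^{(j)}$ is at most $\max_{|p|\le B}\varphi(\cdot-p)$. So with probability at least $15/16$ all terms are at most
$$\Delta=5B^2+4B\sqrt{2\log(16k)}$$
in absolute value. Note that $e^\Delta\le Ck$.

Suppose that $A$ is a median of $W$. Take two independent copies of the vector of terms. With probability at least $1/8$, the first has sum at most $\log A$, the second has sum at least $\log A$, and all terms are bounded by $\Delta$. Pass from the first copy to the second by exchanging one term at a time. On this event, one of the $k+1$ resulting sums lies in $[\log A,\log A+2\Delta]$. Each sum is distributed as $\log W$, so
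$$\tilde{\mathbf P}_\lambda\{A\le W\le Ae^{2\Delta}\}\ge\frac1{8(k+1)}.$$
Together with (19), this proves (18) whenever $A$ is a median.

By Lemma 2 and dominated convergence, the distribution of $W$ is weakly continuous in $\lambda$. Hence the sets
$$E^-=\{\lambda:\tilde{\mathbf P}_\lambda\{W\le t\}\ge\tfrac12\},\qquad E^+=\{\lambda:\tilde{\mathbf P}_\lambda\{W\ge t\}\ge\tfrac12\}$$
are closed in $(1,2]$, and they cover it. There are three cases.

- If $2\in E^-$, take $\lambda=2$ and a median $A\le t$.
- If $2\notin E^-$ and $E^-\ne\emptyset$, the two sets meet by connectedness. Take $\lambda$ in both. Then $A=t$ is a median.
- If $E^-=\emptyset$, take $A=t$. The expectation in (19) is at least $\frac7{16}e^{-k\Delta(1-1/\lambda)}$, which exceeds $1/4$ for $\lambda$ close to one. □

Our fourth lemma shows that a deterministic function $m$ can imitate random noise. Multiplying $m$ by a constant, we may and do assume $\delta=1/2$ in all lower bounds. For $u\in[-1,1]$ let $\Lambda_u$ be the distribution on $[-2,2]$ with distribution function
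$$\alpha+\bar\alpha(y-u)/4\qquad(-2\le y<2).$$
It is affine in $u$, has $\alpha$-quantile $u$, and satisfies (2) because of (4). Only its atoms at $\pm2$ depend on $u$, and each has mass at least $\bar\alpha/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}(\Lambda_0\|\Lambda_u)\le u^2/4. \tag{20}$$
For measurable $\xi:\mathbb R^l\to[-1,1]$, the *$\xi$-experiment* answers an evaluation at $(v,x)$ by a fresh draw from $\Lambda_{\xi(v)}$. Without loss of generality, a sequential estimate evaluates exactly $n$ distinct points, whatever answers it receives.

**Lemma 4** *Assume (4). If a sequential estimate satisfies (3), then in every $\xi$-experiment*
$$\mathbf P\big\{|\hat M-\sup_pP_p\xi|>\epsilon\big\}\le1/4.$$

**Proof.** Partition $\mathbb R^{l+1}$ into the grid cubes of side $1/K$, $K\in\mathbb N$. Attach independent uniform variables on $(0,1)$ to the cubes, and let $\chi(v,x)$ be the variable of the cube containing $(v,x)$. Define $m(v,x)$ by applying the quantile function of $\Lambda_{\xi(v)}$ to the fractional part of $Kx+\chi(v,x)$, with the value $-2$ at zero.

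For every realization of $\chi$ and every $v$, the variable $m(v,X)$ has distribution $\Lambda_{\xi(v)}$. Hence $Y$ has distribution $\Lambda_{P_p\xi}$, condition (2) holds, and $M=\sup_pP_p\xi$.

On the event that all evaluation points lie in different cubes, the run on this random $m$ has the same law as the run in the $\xi$-experiment. In the latter, the probability of this event tends to one as $K\to\infty$. □

The last lemma supplies a sparse prior and a dense prior which cannot be told apart sequentially.

**Lemma 5** *Let $K\in\mathbb N$ and $0<\sigma\le1/K$. There are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ with*
$$\nu_0\{u\ne0\}\le K^2\sigma^2,\qquad\int|u|\,\nu_1(du)\ge\sigma/2,$$
*which have the following property. Suppose that we observe $U_i=g_i+u\,a_i+Z_i$ for $i=1,\dots,n$. Here the $Z_i$ are independent standard normal variables, $g_i$ and $a_i$ are functions of $U_1,\dots,U_{i-1}$ and of an independent seed, and $\sum_ia_i^2\le1$ always. Then the joint laws of seed and observations for $u\sim\nu_0$ and for $u\sim\nu_1$ have total variation distance at most $e^24^{-K}$.*

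**Proof.** By Markov's inequality for polynomials, a polynomial $f$ of degree at most $K$ satisfies
$$|f(\sigma^2)-f(0)|\le2K^2\sigma^2\max_{[0,1]}|f|.$$
By the Hahn–Banach and Riesz theorems, $f(\sigma^2)-f(0)=\mu^+f-\mu^-f$ for measures $\mu^\pm$ on $[0,1]$ of combined mass at most $2K^2\sigma^2$. Taking $f=1$ shows that their masses are equal. Add a unit mass at $0$ to $\mu^+$ and a unit mass at $\sigma^2$ to $\mu^-$, and normalize both. Let $\nu_0$ and $\nu_1$ be the respective laws of the square root with a random sign. They satisfy the two inequalities, and their moments agree up to order $2K$.

The likelihood ratio of the value $u$ against the value $0$ is
$$\mathcal L(u)=\exp\Big(u\sum_ia_i(U_i-g_i)-\frac{u^2}2\sum_ia_i^2\Big)=\sum_{j\ge0}\mathcal L_ju^j.$$
For complex $u$ with $|u|=2$ we have $|\mathcal L(u)|\le e^2\mathcal L(\operatorname{Re}u)$, so $\mathbf E_0|\mathcal L(u)|\le e^2$. Cauchy's formula gives $\mathbf E_0|\mathcal L_j|\le e^22^{-j}$. The total variation distance is therefore
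$$\frac12\mathbf E_0\Big|\int\mathcal L\,d(\nu_1-\nu_0)\Big|\le\sum_{j>2K}e^22^{-j}=e^24^{-K}.\qquad\square$$

### 5.2 Proof of Theorem 1

a) Apply Lemma 1 to each member of $\mathcal N$. With probability at least $1-1/n$, the uniform error is at most $18\rho^*(n/H)+1/n\le19\rho^*(n/H)$. If (2) holds and $0<\epsilon<c_1\delta$, then $G_p(q_{p,\alpha}+\epsilon/c_1)>\alpha+\epsilon$ and $G_p(q_{p,\alpha}-\epsilon/c_1)<\alpha-\epsilon$. Hence
$$\sup_{p,y}|\hat G_p(y)-G_p(y)|\le\epsilon\quad\text{implies}\quad|\hat M_n-M|\le\epsilon/c_1. \tag{21}$$
For $\epsilon\ge c_1\delta$ the bound $e_n\le\epsilon/c_1$ is trivial.

b) Let a sequential estimate satisfy (3). Let $Q$ be the average of the distributions of $v_1,\dots,v_n$ in the $0$-experiment. There are $p$ and $0\le h\le1$ with $n\,Qh^2\le1$ and $P_ph\ge\rho^*(n)/2$. By the chain rule and (20), the Kullback–Leibler divergence of the $0$-experiment from the $h$-experiment is at most $n\,Qh^2/4\le1/4$. By Pinsker's inequality their total variation distance is less than $1/2$. If $\epsilon<\rho^*(n)/4$, Lemma 4 would force this distance to be at least $1/2$. Hence $e_n\ge\rho^*(n)/4=\delta\rho^*(n)/2$. □

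### 5.3 Proof of Theorem 2

Write $L=\log n$.

**Proof of a).** Fix $i\ge1$, and put $d=2^{i-1}$ and $\lambda=\lambda_i$. We claim that
$$\|d\mu_{p,i}/dQ_\lambda\|_{L^\lambda(Q_\lambda)}\le26\min\{1,r_d\}\,S_\lambda. \tag{22}$$
For $r_d>1$ this follows from (15), so let $r_d\le1$. The vectors $p^{[i]}$ and $p^{[i-1]}$ differ only in the coordinates $d\le j<2d$. The norm in (22) factorizes, and the other coordinates contribute at most $S_\lambda$.

The $j$-th marginal density $f_j$ of $Q_\lambda$ is at least $\int\varphi(\cdot-u')\,\pi_{\lambda,b_j}(du')/S_\lambda(b_j)$. For $|u|\le b_j$, convexity of $1/x$ and (14) give
$$\int\frac{\varphi(z-u)^2}{f_j(z)}dz\le S_\lambda(b_j)\int e^{(u-u')^2}\pi_{\lambda,b_j}(du')\le e^{5b_j^2}.$$
On the coordinates $d\le j<2d$, both likelihood ratios are therefore within $(e^{5r_d^2}-1)^{1/2}\le13r_d$ of one in $L^2$, and hence in $L^\lambda$. This proves (22).

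At level $i$ there are at most $(2Bn^2+1)^{2^i}$ different measures $\mu_{p,i}$. So with probability at least $1-1/n$, the conclusion of Lemma 1 holds for all of them at all levels. Since $N/H_i\ge cn/(dL^2)$, inequalities (15) and (22) bound the error at level $i\ge1$ by
$$C\min\{1,r_d\}\,\rho(N/H_i)\le CL\min\{1,r_d\}\,\rho(n/d)\le CL\psi_n.$$
Level zero contributes at most $CL\rho(n)$. Finally, the total variation distance between $P_p$ and $P_{p^{[s]}}$ is at most $\min\{1,r_n\}+1/n\le2\psi_n$, because $\rho(1)=1$. Summing over the levels gives (8), and (21) gives (9).

**Proof of b).** Theorem 1 b) gives $e_n\ge n^{-1/2}/4$, and $\psi_n\le1$. So we may assume that $n$ exceeds a constant depending on $B$.

*Step 1: Reduction of the box.* To *merge* a set of coordinates means to replace them by
$$\frac1{\bar b}\sum b_jv^{(j)},\qquad\text{where }\bar b^2=\sum b_j^2$$
and the sums run over the set. The new coordinate is normal with variance one, and its mean ranges over $[-\bar b,\bar b]$. Neither merging nor deleting coordinates increases $e_n$, since a model for the new box is also a model for the old one with the same $M$. We may assume $B\ge2$.

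By the first lower bound in (14), $\rho(n)=1$ as soon as $r_1^2\ge CL$. In that case we delete the last coordinates for as long as this inequality persists, which leaves $\psi_n=1$ unchanged. Hence we may assume $r_1^2\le CL$, with a larger $C$.

*Case A* is that the maximum defining $\psi_n$ is attained by $\rho(n)$ or at some $d<L^{34}$. Then $\psi_n\le L^{17}\rho(n)$.

*Case B* is that $\psi_n=r\rho(n/d)$, where $r=\min\{1,r_d\}$ and $L^{34}\le d\le n$. In this case we set aside some coordinates. If $b_d^2\ge r^2/d$, consider the single coordinates $d/2<j\le d$. Otherwise, merge the coordinates $j\ge d$ greedily into groups with $r^2/d\le\bar b^2<2r^2/d$. Either way there are at least $d/4$ groups with
$$r^2/d\le\bar b^2\le(2+2r_1^2)/d.$$
We use only
$$d'=\lfloor d/(4+2r_1^2)\rfloor\ge cd/L$$
of these groups. They form a box $\mathcal P''$ of dimension $d'$ whose squared half-lengths sum to at most one.

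In both cases we treat the remaining coordinates as follows. Those with $b_j^2<1/(1+r_1^2)$ are merged greedily into groups with $\bar b^2\le2/(1+r_1^2)$, all but one of which have $\bar b^2\ge1/(1+r_1^2)$. The result is a box $\mathcal P'$ of dimension $k\le CL^2$.

By (14), this merging lowers $\log S_\lambda$ by at most $2\sum\bar b^4\le4$. Removing the coordinates of $\mathcal P''$ lowers it by at most $1/2$. So the function (7) of $\mathcal P'$ is at least $e^{-5}\rho$.

Apply Lemma 3 to $\mathcal P'$, with $t=n$ in Case A and $t=n/d$ in Case B. Put $a=\sqrt{A/t}\le1$. For $\omega=cL^{-4}\le1$ we obtain
$$a\eta\ge e^{-5}\rho(t),\qquad\int P_p(D_p)\,\pi(dp)\ge\omega\eta. \tag{23}$$
Moreover $\eta\ge n^{-1/2}$.

In Case A set $h_p=aI_{D_p}$. By (16), $\int n\,Qh_p^2\,\pi(dp)\le1$ for every $Q$. So (5) and (23) give $\omega a\eta\le2\sup_p\|P_p\|_{Q,n}$. Theorem 1 b), applied to $\mathcal P'$, yields
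$$e_n\ge c\,\omega\rho(n)\ge cL^{-21}\psi_n.$$
From now on we consider Case B and the box $\mathcal P'\times\mathcal P''$.

*Step 2: A code.* Let $\mathcal N$ be a Euclidean $n^{-2}$-net of $\mathcal P'$ with at most $e^H$ points, where $H=CL^3$. Put
$$K=\lceil L\rceil,\qquad\sigma=\frac{\omega}{600HK^2}\asymp L^{-9},\qquad\theta=\frac{\omega^2}{6\cdot10^4K^2}\asymp L^{-10}.$$
Let $J=\lceil\theta A\rceil$, and draw $p_1,\dots,p_J$ independently from $\pi$. Define
$$D_i'=D_{p_i}\setminus\bigcup_{i'\ne i}D_{p_{i'}},\qquad w_i(p)=P_p(D_i')/\eta\in[0,1].$$
By (16) and (23), $\mathbf Ew_i(p_i)\ge(1-\theta)\omega\ge\omega/2$. Let $\mathcal I=\{i:w_i(p_i)\ge\omega/4\}$. Then $\mathbf E|\mathcal I|\ge\omega J/4$, so with probability at least $\omega/8$,
$$|\mathcal I|\ge\omega J/8\ge\omega\theta A/8. \tag{24}$$

For fixed $p$, the variables
$$\zeta_i=\min\Big\{1,\ \frac{H\,P_p(D_{p_i})^2}{\theta\eta^2}\Big\}$$
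are independent. By (17), their means sum to at most $1+(J-1)H/(\theta A)\le1+H$. Since $\mathbf Ee^{\zeta_i}\le e^{2\mathbf E\zeta_i}$, we get $\mathbf P\{\sum_i\zeta_i>6H\}\le e^{-2H}$. Hence, except with probability $e^{-H}<\omega/8$,
$$\sum_i\min\{1,\ Hw_i(p)^2/\theta\}\le6H\qquad(p\in\mathcal N). \tag{25}$$

Fix a code which satisfies (24) and (25). The sets $D_i'$ are disjoint, so
$$\sum_i|w_i(p)-w_i(\bar p)|\le\|p-\bar p\|/\eta\le1/n\qquad\text{if }\|p-\bar p\|\le n^{-2}. \tag{26}$$

*Step 3: The models.* Write $v=(v',v'')$ according to $\mathcal P'\times\mathcal P''$. The half-lengths $\bar b_j$ of $\mathcal P''$ lie in $[r/\sqrt d,1]$. Put
$$\phi_j(v'')=\frac{\sin(r/\sqrt d)}{\sin\bar b_j}\,\sin v''^{(j)}.$$
Then $|\phi_j|\le1$. As the parameter ranges over $\mathcal P''$, the vector of means of the $\phi_j$ ranges over $[-\beta,\beta]^{d'}$, where
$$\beta=e^{-1/2}\sin(r/\sqrt d)\ge r/(2\sqrt d).$$

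For an array $u=(u_{ij})$ with entries in $[-1,1]$, $i\in\mathcal I$ and $j\le d'$, set
$$g_u(v)=\frac{\kappa a}{\sqrt{d'}}\sum_{i\in\mathcal I}I_{D_i'}(v')\sum_{j=1}^{d'}u_{ij}\phi_j(v''),\qquad\kappa^2=\frac{\omega\theta d'}{800\,d}\ge cL^{-15}.$$
Maximizing first over $\mathcal P''$ gives
$$\sup_pP_pg_u=\kappa a\eta\beta\sqrt{d'}\,\sup_{p\in\mathcal P'}\Psi_u(p),\qquad\Psi_u(p)=\frac1{d'}\sum_{j=1}^{d'}\Big|\sum_{i\in\mathcal I}u_{ij}w_i(p)\Big|. \tag{27}$$

Let $Z$ be an independent standard normal variable, and put $\xi_u(v)=\mathbf E\,T_L(g_u(v)+Z)/L$. Given $V'$, the variable $g_u(V)$ is a sum of $d'$ independent terms bounded by $1/\sqrt{d'}$, and its mean lies in $[-1,1]$. Hoeffding's lemma gives $\mathbf P\{|g_u(V)+Z|>1+x\}\le2e^{-x^2/4}$. So for large $n$,
$$|L\cdot P_p\xi_u-P_pg_u|\le1/n\qquad\text{for all }p. \tag{28}$$

The $\xi_u$-experiment can be generated from observations $U=g_u(v)+Z$ by drawing the answer from $\Lambda_{T_L(U)/L}$, since $\Lambda$ is affine in its index. We regard the randomness of these draws as part of the seed.

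*Step 4: The two priors give different maxima.* Take $\nu_0,\nu_1$ from Lemma 5. Under $\mathbf P_0$, let all $u_{ij}$ be independent with law $\nu_0$. For $i^*\in\mathcal I$, to be chosen in Step 5, obtain $\mathbf P_1$ by giving the entries of row $i^*$ the law $\nu_1$ instead.

Let $p\in\mathcal N$. By (25), at most $6H$ indices have $w_i(p)^2>\theta/H$, and the other $w_i(p)^2$ sum to at most $6\theta$. Use first moments for the former indices and the variance for the latter. This gives
$$\mathbf E_0\Psi_u(p)\le6HK^2\sigma^2+K\sigma\sqrt{6\theta}=\omega\sigma/50.$$
All entries are centered, so Jensen's inequality gives
$$\mathbf E_1\Psi_u(p_{i^*})\ge w_{i^*}(p_{i^*})\cdot\sigma/2\ge\omega\sigma/8.$$

Changing $u_{ij}$ changes $\Psi_u(p)$ by at most $2w_i(p)/d'$, and $\sum_iw_i(p)^2\le6H$ on $\mathcal N$ by (25). By the bounded differences inequality, under either prior, $\Psi_u$ is within $\omega\sigma/100$ of its mean on all of $\mathcal N$, except with probability
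$$2\exp\big(H-c\,d'\omega^2\sigma^2/H\big).$$
This is less than $0.01$ for large $n$, since $d'\ge cL^{33}$ while $H^2/(\omega\sigma)^2\asymp L^{32}$. Outside this exceptional event, (26) shows that $\sup_p\Psi_u(p)$ is at most $\omega\sigma/25$ under $\mathbf P_0$ and at least $\omega\sigma/10$ under $\mathbf P_1$.

Put $\Gamma=\kappa a\eta\beta\sqrt{d'}\,\omega\sigma/L$. By (23),
$$\Gamma\ge c\,L^{-15/2}\cdot\rho(n/d)\cdot rL^{-1/2}\cdot L^{-13}\cdot L^{-1}=cL^{-22}\psi_n.$$
As $\psi_n\ge n^{-1/2}$, the error in (28) is negligible compared with $\Gamma$. So (27) gives
$$\mathbf P_0\{\sup_pP_p\xi_u\le0.05\,\Gamma\}\ge0.99,\qquad\mathbf P_1\{\sup_pP_p\xi_u\ge0.09\,\Gamma\}\ge0.99. \tag{29}$$

*Step 5: The two priors cannot be distinguished.* Suppose that a sequential estimate satisfies (3) with $\epsilon=0.01\,\Gamma$, and run it in the $\xi_u$-experiment. The sets $D_i'$ are disjoint. Hence we can choose $i^*\in\mathcal I$ such that, under $\mathbf P_0$, the expected number of evaluations with $v'\in D_{i^*}'$ is at most $n/|\mathcal I|$.

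Stop the estimate just before the number of these evaluations would exceed $n_1=100n/|\mathcal I|$. Let $E$ be the event that it is not stopped and returns $\hat M\le0.07\,\Gamma$. Markov's inequality, Lemma 4 and (29) give
$$\mathbf P_0(E)\ge0.73,\qquad\mathbf P_1(E)\le0.26. \tag{30}$$

Now pass from $\mathbf P_0$ to $\mathbf P_1$ by changing the law of one entry $u_{i^*j}$ at a time. Condition on all other entries. The observations of the stopped run then have the form of Lemma 5, if we set the means to zero after stopping. The coefficient of $u_{i^*j}$ in an observation at $v$ is $\kappa a\,I_{D_{i^*}'}(v')\phi_j(v'')/\sqrt{d'}$. By (24), the squares of these coefficients sum to at most
$$\frac{n_1\kappa^2a^2}{d'}\le\frac{800\,n}{\omega\theta A}\cdot\frac{\omega\theta}{800\,d}\cdot\frac At=1.$$
Lemma 5 and the triangle inequality yield
$$|\mathbf P_0(E)-\mathbf P_1(E)|\le d'e^24^{-K}\le e^2n^{1-\log4}.$$
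For large $n$ this contradicts (30). Hence $e_n\ge0.01\,\Gamma\ge cL^{-22}\psi_n$, which proves (10). □
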